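# Orthant-Monotonic Norms Can Reduce the Damping Needed to Certify Contraction by an Almost Linear Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix measures that tolerate arbitrary nonnegative diagonal damping are those induced by orthant-monotonic norms. Such norms sometimes certify contraction when no absolute norm does. We ask how much damping they can save. For a real $n\times n$ coupling matrix $B$ with zero diagonal, the uniform damping required by a class of norms is the infimum of $\mu(B)$ over that class. We prove that absolute norms, and even diagonally scaled Euclidean norms, require at most $\pi(n-1)/2$ times the damping required by orthant-monotonic norms. We also construct purely inhibitory networks for which the ratio is at least $(1-o(1))\,n/(64\ln^2 n)$. Thus the largest saving is linear in $n$, up to a factor of order $\ln^2 n$. The construction uses a norm defined by a worst-case path length in a consensus system. For diagonal scalings of the recently studied maximum subset-sum norm, we show that the largest saving has order exactly $n^{1/3}$.

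**MSC classification numbers:** 15A60; 34D20; 93D30.

## I. Introduction

Consider a network of $n$ scalar agents,
$$
\dot x_i=\sum_{j\ne i}b_{ij}x_j-g_i(t,x_i),\qquad i=1,\dots,n. \tag{1}
$$
The coupling matrix $B\in\mathbb R^{n\times n}$ has zero diagonal. The damping terms $g_i$ are continuously differentiable, and we only know that $\partial g_i/\partial x_i\ge\gamma$. The Jacobian of (1) is therefore $B-\gamma I_n-D$, where $D$ varies with the time and the state in the set $\mathbb D^n_{\ge0}$ of nonnegative diagonal matrices.

Following Wang and Li [11], a matrix measure $\mu$ is called *admissible* if $\mu(-D)\le0$ for all $D\in\mathbb D^n_{\ge0}$. For such a measure,
$$
\mu(B-\gamma I_n-D)\le\mu(B)-\gamma .
$$
Hence, if $\gamma>\mu(B)$ then (1) is contracting (see, e.g., [3]). Also, $B-\gamma I_n$ is then additively $D$-stable, that is, it remains Hurwitz after subtracting any $D\in\mathbb D^n_{\ge0}$. So $\mu(B)$ is the damping that the underlying norm requires.

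Absolute norms, such as the diagonally scaled $\ell_p$ norms, induce admissible measures. Ofir and Margaliot [8] proved that the admissible measures are exactly those induced by the larger class of orthant-monotonic norms. This suggests comparing three thresholds:
$$
\begin{aligned}
\gamma_{\rm om}(B)&:=\inf\{\mu(B):\ \mu\text{ is induced by an orthant-monotonic norm}\},\\
\gamma_{\rm abs}(B)&:=\inf\{\mu(B):\ \mu\text{ is induced by an absolute norm}\},\\
\gamma_{2}(B)&:=\inf\{\mu_2(WBW^{-1}):\ W\text{ is diagonal and nonsingular}\}.
\end{aligned}
$$
Here $\mu_2(A)=\lambda_{\max}((A+A^\top)/2)$, so $\gamma>\gamma_2(B)$ iff $B-\gamma I_n$ admits a strict diagonal quadratic Lyapunov function. Let $s(B)$ be the largest real part of an eigenvalue of $B$. Since $\operatorname{tr}(B)=0$,
$$
0\le s(B)\le\gamma_{\rm om}(B)\le\gamma_{\rm abs}(B)\le\gamma_2(B). \tag{2}
$$

**Example 1.** Let $B=\begin{bmatrix}0&b\\c&0\end{bmatrix}$. A diagonal similarity makes $B$ symmetric if $bc>0$, skew-symmetric if $bc<0$, and arbitrarily small if $bc=0$. All three thresholds thus equal $\sqrt{\max\{bc,0\}}$, and nothing is gained by leaving the Euclidean norms.

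From dimension three on, non-absolute norms can help. The revised version of [8] gives a $3\times3$ matrix that is contracting in an orthant-monotonic norm, but in no absolute norm. The norm used there is the maximum subset-sum norm. It is studied in [9], which derives a formula for its measure and gives further examples. A related problem, minimizing an induced matrix norm over all absolute norms, was considered by Friedland [5].

To the best of our knowledge, the size of this advantage has not been studied. How large can $\gamma_{\rm abs}(B)/\gamma_{\rm om}(B)$ be? One may expect a bound that does not depend on $n$, because every orthant-monotonic norm is within a factor $2$ of an absolute norm (see Section II-B).

Here we show that the largest ratio is $n^{1-o(1)}$. We also show that diagonal scalings of the maximum subset-sum norm achieve the order $n^{1/3}$ and no more. Table I summarizes the bounds.

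| Class of norms | Factor achieved for some $B$ | Bound valid for every $B$ |
|---|---|---|
| Diagonally scaled maximum subset-sum norms | $n^{1/3}/16$ | $9n^{1/3}$ |
| All orthant-monotonic norms | $(1-o(1))\,n/(64\ln^2n)$ | $\pi(n-1)/2$ |

*Table I. Factor by which a class of norms can improve on all absolute norms, for real $n\times n$ matrices $B$ with zero diagonal and $n\ge4$.*

Throughout, $|\cdot|$ is a vector norm and $\operatorname{abs}(\cdot)$ is the entrywise absolute value. Inequalities between vectors are entrywise. We write $e^i$ for the $i$th unit vector, $1_n$ for the all-ones vector, $1_S:=\sum_{i\in S}e^i$, and $z^+:=\max\{z,0\}$. The $k$th harmonic number is $H_k:=1+\frac12+\dots+\frac1k$.

Section II collects the known facts that we need. Section III states and proves the results, and Section IV lists some open problems.

## II. Preliminaries

### A. Matrix measures

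A norm $|\cdot|$ on $\mathbb R^n$ induces a matrix norm $\|\cdot\|$ and a matrix measure
$$
\mu(A):=\lim_{h\to0^+}\frac{\|I_n+hA\|-1}{h}.
$$
The measure is sub-additive and positively homogeneous, and thus convex. It satisfies $s(A)\le\mu(A)\le\|A\|$ and $\mu(A+cI_n)=\mu(A)+c$. The scaled norm $x\mapsto|Wx|$ induces the measure $A\mapsto\mu(WAW^{-1})$. The following three conditions are equivalent:

- $\mu(A)\le0$;
- $\|\exp(tA)\|\le1$ for all $t\ge0$;
- for every fixed $x$, $|x+hAx|\le|x|+o(h)$ as $h\to0^+$.

See [3], [10] for these facts.

### B. Absolute and orthant-monotonic norms

A norm is *absolute* if $|x|=|\operatorname{abs}(x)|$ for all $x$. Such a norm is monotonic, that is, $\operatorname{abs}(x)\le\operatorname{abs}(y)$ implies $|x|\le|y|$ [2]. Its measure satisfies $\mu(\Sigma A\Sigma)=\mu(A)$ for every diagonal matrix $\Sigma$ with diagonal entries $\pm1$.

A norm is *orthant-monotonic* if $|x|\le|y|$ whenever $\operatorname{abs}(x)\le\operatorname{abs}(y)$ and $x_iy_i\ge0$ for all $i$. In such a norm, every coordinate projection has induced norm at most one. In particular,
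$$
\operatorname{abs}(x_i)\,|e^i|\le|x|. \tag{3}
$$
Each $\Sigma$ is a difference of two coordinate projections, so the absolute norm $\max_\Sigma|\Sigma x|$ lies between $|x|$ and $2|x|$.

We call a measure absolute or orthant-monotonic if its norm has that property. We use the following part of [8, Theorem 1]: *a measure $\mu$ is orthant-monotonic iff it is admissible, and iff there is a matrix $A$ such that $\mu(A-D)<0$ for all $D\in\mathbb D^n_{\ge0}$.*

### C. The maximum subset-sum norm

This is the orthant-monotonic norm
$$
|x|_*:=\max_{S}\operatorname{abs}(1_S^\top x)=\max\Big\{\sum_i x_i^+,\ \sum_i(-x_i)^+\Big\}. \tag{4}
$$
By [9, Theorem 2], its measure is
$$
\mu_*(A)=\max\Big\{\max_j\Big(a_{jj}+\sum_{i\ne j}a_{ij}^+\Big),\ \max_{j\ne l}\Big(a_{jj}-a_{jl}+\sum_{i\ne j,l}(a_{ij}-a_{il})^+\Big)\Big\}. \tag{5}
$$
Let $\gamma_*(B)$ be the infimum of $\mu_*(WBW^{-1})$ over all nonsingular diagonal matrices $W$, with entries of either sign. The scaled norms are orthant-monotonic, so $\gamma_{\rm om}(B)\le\gamma_*(B)$.

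## III. Main results

### A. The largest possible saving in uniform damping

**Theorem 1.**

1) Every $B\in\mathbb R^{n\times n}$ with zero diagonal satisfies
$$
\gamma_{\rm abs}(B)\le\gamma_2(B)\le\frac\pi2(n-1)\,\gamma_{\rm om}(B).
$$

2) Let $n\ge4$ and $k:=\lfloor n/4\rfloor$. There is a matrix $B\in\mathbb R^{n\times n}$, with zero diagonal and all entries in $[-1,0]$, such that
$$
s(B)=\gamma_{\rm om}(B)=1\qquad\text{and}\qquad\gamma_{\rm abs}(B)\ge\frac12+\frac{k}{16H_k^2+9}.
$$

We prepare the proof with four lemmas. The first one gives the upper bound. It shows that, after the unit vectors are normalized, non-expansiveness bounds every entry of the symmetric part of a matrix in terms of the diagonal.

**Lemma 1.** Let $|\cdot|$ be orthant-monotonic, with $|e^i|=1$ for all $i$. If $\mu(A)\le0$ then
$$
\operatorname{abs}(a_{ij}+a_{ji})\le-\frac\pi2\,(a_{ii}+a_{jj})\qquad\text{for all }i\ne j.
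$$

*Proof.* Let $\Pi$ be the coordinate projection onto the span of $e^i$ and $e^j$. For $x$ in this plane, $|x+h\Pi Ax|\le|x+hAx|$. The corresponding principal submatrix thus has a nonpositive measure in the restricted norm. So we may assume that
$$
A=\begin{bmatrix}-d_1&b\\c&-d_2\end{bmatrix}.
$$
Let $\sigma:=(d_1+d_2)/2$. Since $s(A)\le0$, we have $\sigma\ge0$ and $bc\le d_1d_2\le\sigma^2$.

We must show that $\operatorname{abs}(b+c)\le\pi\sigma$. This is clear if $b+c=0$. Otherwise, we may change the sign of one coordinate and exchange the coordinates, transforming the norm accordingly, so that $b+c>0$ and $c\ge b$. In particular, $c>0$.

Let $q:=bc+(d_1-d_2)^2/4$, so that $(A+\sigma I_2)^2=qI_2$. The second entry of $\exp(tA)e^1$ is $c\exp(-\sigma t)y(t)$, where $\ddot y=qy$, $y(0)=0$, and $\dot y(0)=1$. By (3),
$$
c\exp(-\sigma t)\,y(t)\le|\exp(tA)e^1|\le1\qquad\text{for all }t\ge0. \tag{6}
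$$

*Case 1: $b\ge0$.* Then $q\ge0$, so $y(t)\ge t$. Eq. (6) forces $\sigma>0$, and taking $t=1/\sigma$ gives $c\le\mathrm e\sigma$. If $c\le\sigma$ then $b+c\le2\sigma$. If $c>\sigma$ then
$$
b+c\le\sigma^2/c+c\le(\mathrm e^{-1}+\mathrm e)\sigma<\pi\sigma .
$$

*Case 2: $b<0$.* Let $\nu:=\sqrt{-bc}$. Since $q\ge-\nu^2$ and $\sin(z)/z$ decreases on $[0,\pi]$, we have $y(t)\ge\sin(\nu t)/\nu$ for $0\le\nu t\le\pi$. Since $c/\nu>1$, we can write $c/\nu=\cot(\theta/2)$ with $\theta\in(0,\pi/2)$. Then
$$
b+c=2\nu\cot\theta\qquad\text{and}\qquad(c/\nu)\sin\theta=1+\cos\theta .
$$
Take $t=\theta/\nu$ in (6), and use $\ln(1+z)\ge2z/(2+z)$ for $z\ge0$. This gives
$$
\frac\sigma\nu\ge\frac{\ln(1+\cos\theta)}{\theta}\ge\frac{2\cos\theta}{\theta(2+\cos\theta)}.
$$
We now apply the Shafer–Fink inequality $\theta(2+\cos\theta)\le\pi\sin\theta$ on $[0,\pi/2]$. To verify it, note that $\pi\sin\theta/(2+\cos\theta)-\theta$ vanishes at both endpoints. It is concave, as its derivative $\pi(1+2\cos\theta)/(2+\cos\theta)^2-1$ is decreasing. We conclude that $\pi\sigma\ge2\nu\cot\theta=b+c$. ∎

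The norm used for the lower bound comes from a single population with all-to-all inhibition. Let $E:=1_m1_m^\top$, and consider
$$
\dot x(t)=-\big(E+D(t)\big)x(t). \tag{7}
$$
By a *damping signal* we mean a piecewise constant function $D:[0,\infty)\to\mathbb D^m_{\ge0}$ with finitely many switches.

It follows from [9] that (7) is non-expansive in $|\cdot|_*$. The next lemma uses the rate at which this norm decreases to show that the total output of $k$ excited agents is only logarithmic in $k$.

**Lemma 2.** Let $x(0)=1_S$, where $S$ has $k\ge1$ elements. For every damping signal, the solution of (7) satisfies
$$
\int_0^\infty\operatorname{abs}\big(1_m^\top x(t)\big)\,dt\le H_k .
$$

*Proof.* Let $f(t):=1_m^\top x(t)$, so that $\dot x_i=-f-d_ix_i$. Define $z_0(t):=\int_0^tf(\tau)\,d\tau$ and $z_i:=x_i+z_0$. Then
$$
\dot z_0=\sum_{i=1}^m(z_i-z_0),\qquad\dot z_i=d_i\,(z_0-z_i),\quad i=1,\dots,m. \tag{8}
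$$
This is a consensus system on a star. Its matrix has nonnegative off-diagonal entries and zero row sums, so its transition matrices are row-stochastic. All the variables $z_0,\dots,z_m$ start in $[0,1]$, and hence they remain there. Therefore
$$
\operatorname{abs}(x_i(t))\le1\qquad\text{for all }i\text{ and }t. \tag{9}
$$

Let $V(t):=|x(t)|_*$. Then $V(0)=k$, and $V(t)>0$ for all $t$. Fix $T>0$. The solution is piecewise analytic, so $[0,T]$ splits into finitely many intervals such that, in the interior of each, every one of $f,x_1,\dots,x_m$ is positive, negative, or identically zero.

Suppose that $f\ge0$ on such an interval, and let $p$ be the number of positive entries of $x$ there. By (4), $V$ is the sum of these entries, so $\dot V\le-pf$. By (9), $p\ge\lceil V\rceil$. If $f<0$ then the same argument applies to $-x$. In both cases,
$$
\dot V\le-\lceil V\rceil\operatorname{abs}(f).
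$$
Thus $V$ is non-increasing, and
$$
\int_0^T\operatorname{abs}(f)\,dt\le\int_0^T\frac{-\dot V}{\lceil V\rceil}\,dt\le\int_0^k\frac{dv}{\lceil v\rceil}=H_k .
$$
Letting $T\to\infty$ completes the proof. ∎

Define the *path norm* on $\mathbb R^m$ by
$$
|\xi|_{\rm path}:=\sup\int_0^\infty\operatorname{abs}\big(1_m^\top x(t)\big)\,dt, \tag{10}
$$
where $x$ solves (7) with $x(0)=\xi$, and the supremum is over all damping signals. This is the worst-case distance traveled by the hub $z_0$ in (8). Defining a Lyapunov function by a worst case over trajectories is a standard device in the theory of differential inclusions (see, e.g., [6]).

**Lemma 3.** Eq. (10) defines an orthant-monotonic norm. If $S$ has $k\ge1$ elements then $|1_S|_{\rm path}\le H_k$. For every $\xi\in\mathbb R^m$,
$$
|\xi-hE\xi|_{\rm path}\le|\xi|_{\rm path}-h\operatorname{abs}(1_m^\top\xi)+o(h)\qquad\text{as }h\to0^+. \tag{11}
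$$

*Proof.* The bound on $|1_S|_{\rm path}$ is Lemma 2. For each damping signal, the solution depends linearly on $\xi$. Lemma 2 with $k=1$ thus shows that the integral in (10) is a seminorm in $\xi$ that is at most $|\xi|_1$. The same holds for the supremum.

Suppose that $|\xi|_{\rm path}=0$. Then $1_m^\top x(t)\equiv0$ for every constant $D\in\mathbb D^m_{\ge0}$. Evaluating this function and its derivative at $t=0$ gives $1_m^\top\xi=0$ and $1_m^\top D\xi=0$. Since $D$ is arbitrary, $\xi=0$. So (10) is a norm.

Fix $D\in\mathbb D^m_{\ge0}$ and $h>0$. Restricting the supremum in (10) to signals that equal $D$ on $[0,h)$ gives
$$
|\xi|_{\rm path}\ge\int_0^h\operatorname{abs}\big(1_m^\top\exp(-t(E+D))\xi\big)\,dt+|\exp(-h(E+D))\xi|_{\rm path}.
$$
For $D=0$, expanding in $h$ yields (11). Dropping the integral shows that $\mu_{\rm path}(-E-D)\le0$. Hence $\mu_{\rm path}(-E-I_m-D)<0$ for all $D\in\mathbb D^m_{\ge0}$, and the norm is orthant-monotonic by the result quoted in Section II-B. ∎

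The last lemma bounds all absolute measures from below. It combines three known ideas: averaging over sign changes [8], [9, Lemma 5], rounding to independent random signs (see, e.g., [4]), and a rank-two form of the obstruction to diagonal stability in [1].

**Lemma 4.** Let $B\in\mathbb R^{n\times n}$ have zero diagonal. Suppose that $v^1,\dots,v^n\in\mathbb R^2$ are not all zero, and that
$$
(v^i)^\top\sum_jb_{ij}v^j\ge\lambda\,|v^i|_2^2\qquad\text{for all }i. \tag{12}
$$
Then every absolute measure $\mu$ and every $D=\operatorname{diag}(d_1,\dots,d_n)$ satisfy
$$
\mu(B-D)\ge\frac\lambda2-\max\{d_i:v^i\ne0\}.
$$

*Proof.* Let $T$ be diagonal, with entries in $[-1,1]$. Let $\Sigma$ be a random diagonal matrix with independent entries $\pm1$ and mean $T$. Since $B$ has zero diagonal, the mean of $\Sigma(B-D)\Sigma$ is $TBT-D$. By convexity, $\mu(TBT-D)\le\mu(B-D)$.

Let $r_i:=|v^i|_2$. For $a=1,2$, let $T_a$ be the diagonal matrix whose $i$th entry is $v^i_a/r_i$ if $r_i>0$, and zero otherwise. Set
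$$
C:=\tfrac12(T_1BT_1+T_2BT_2)-D.
$$
Then $\mu(C)\le\mu(B-D)$. Let $c:=\lambda/2-\max\{d_i:r_i>0\}$. If $r_i=0$ then $(Cr)_i=0$. If $r_i>0$ then
$$
(Cr)_i=\frac1{2r_i}(v^i)^\top\sum_jb_{ij}v^j-d_ir_i\ge c\,r_i .
$$
Thus $(I_n+hC)r\ge(1+hc)r\ge0$ for all small $h>0$. Monotonicity of the norm gives $\|I_n+hC\|\ge1+hc$, so $\mu(C)\ge c$. ∎

*Proof of Theorem 1.*

1) Suppose that $\mu$ is induced by an orthant-monotonic norm $|\cdot|$, and that $\mu(B-D)\le0$ for some $D=\operatorname{diag}(d_1,\dots,d_n)\in\mathbb D^n_{\ge0}$. Let
$$
W:=\operatorname{diag}(|e^1|,\dots,|e^n|),\qquad\tilde B:=WBW^{-1}.
$$
Lemma 1 applies to the norm $y\mapsto|W^{-1}y|$ and the matrix $\tilde B-D$. For every $y\in\mathbb R^n$, it gives
$$
y^\top\tilde By=\sum_{i<j}(\tilde b_{ij}+\tilde b_{ji})y_iy_j\le\frac\pi4\sum_{i<j}(d_i+d_j)(y_i^2+y_j^2). \tag{13}
$$
Taking $D=\mu(B)I_n$ yields $\mu_2(\tilde B)\le\frac\pi2(n-1)\mu(B)$. Now take the infimum over $\mu$, and use (2).

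2) First assume that $n=4k$. Let $m:=2k$, $\varepsilon:=1/H_k$, and $u:=1_{\{1,\dots,k\}}\in\mathbb R^m$. Define
$$
A:=-\begin{bmatrix}E&\varepsilon u1_m^\top\\ \varepsilon u1_m^\top&E\end{bmatrix},\qquad B:=A+I_n. \tag{14}
$$
Then $B$ has zero diagonal and entries in $[-1,0]$. It describes two populations with all-to-all inhibition, each of which weakly inhibits one half of the other.

On $\mathbb R^m\times\mathbb R^m$, use the orthant-monotonic norm $|(x,y)|:=|x|_{\rm path}+|y|_{\rm path}$. By Lemma 3, $\varepsilon|u|_{\rm path}\le1$ and
$$
\big|x-hEx-h\varepsilon u1_m^\top y\big|_{\rm path}\le|x|_{\rm path}-h\operatorname{abs}(1_m^\top x)+h\operatorname{abs}(1_m^\top y)+o(h).
$$
Add this to the same inequality with $x$ and $y$ exchanged. The terms of order $h$ cancel, so $\mu(A)\le0$ and $\mu(B)\le1$. Since $A$ has rank two, $1$ is an eigenvalue of $B$. By (2), $s(B)=\gamma_{\rm om}(B)=1$.

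To bound the absolute measures, split the indices into four consecutive groups of size $k$. Fix $l\in\{1,\dots,k\}$, and select any $l$ indices in each group. Let $v^i:=0$ if $i$ is not selected. For the selected indices, define $v^i$ by the second column of the following table. The vectors of the first population sum to $(l,0)$ and those of the second sum to $(0,l)$, and this gives the third column.

| Group | $v^i$ | $\sum_ja_{ij}v^j$ |
|---|---|---|
| 1 | $(3/2,\,-2H_k)$ | $-l\,(1,\varepsilon)$ |
| 2 | $(-1/2,\,2H_k)$ | $-l\,(1,0)$ |
| 3 | $(-2H_k,\,3/2)$ | $-l\,(\varepsilon,1)$ |
| 4 | $(2H_k,\,-1/2)$ | $-l\,(0,1)$ |

In every row, the inner product of the two vectors is $l/2$, and $|v^i|_2^2\le4H_k^2+9/4$. Since $B=A+I_n$, condition (12) holds with
$$
\lambda=1+\frac{2l}{16H_k^2+9}. \tag{15}
$$
Lemma 4, with $l=k$ and $D=0$, gives the claimed bound.

If $n>4k$ then append zero rows and columns to $B$, add the $\ell_1$ norm of the new coordinates to the norm, and set $v^i:=0$ for the new indices. All the estimates remain valid. ∎

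**Remark 1.** For the matrix in (14), the network (1) is contracting for every $\gamma>1$. This threshold is exact, as $B-I_n$ is singular. Yet no absolute norm certifies contraction, even for linear damping, unless $\gamma$ is at least of order $n/\ln^2n$. The constants have not been optimized, and the lower bound in Theorem 1 exceeds one only for $n$ above roughly $1300$.

**Remark 2.** The sums in (13) can be restricted to the pairs for which $b_{ij}\ne0$ or $b_{ji}\ne0$. Thus, if every agent interacts with at most $\Delta$ others then $\gamma_2(B)\le\frac\pi2\Delta\,\gamma_{\rm om}(B)$. An unbounded saving requires unbounded degrees.

### B. Non-uniform damping

One may also give each agent its own damping and minimize the total, as in the minimum effort problem of [7]. For each of the three classes of measures, let $\tau(B)$, with the same subscript as before, be the infimum of $\operatorname{tr}(D)$ over all $D\in\mathbb D^n_{\ge0}$ such that $\mu(B-D)\le0$ for some $\mu$ in the class. The next result shows that the almost linear gap persists.

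**Corollary 1.** Every $B\in\mathbb R^{n\times n}$ with zero diagonal satisfies
$$
\tau_{\rm abs}(B)\le\tau_2(B)\le\frac\pi2(n-1)\,\tau_{\rm om}(B).
$$
The matrix constructed in Theorem 1 satisfies
$$
\tau_{\rm om}(B)\le n\qquad\text{and}\qquad\tau_{\rm abs}(B)\ge\frac{k^2}{64H_k^2+36}.
$$

*Proof.* In the setting of (13), let $D'$ be the diagonal matrix with entries $d_i':=\frac\pi4\sum_{j\ne i}(d_i+d_j)$. Then $\mu_2(\tilde B-D')\le0$ and $\operatorname{tr}(D')=\frac\pi2(n-1)\operatorname{tr}(D)$. This proves the first claim.

For the constructed matrix, taking $D=I_n$ shows that $\tau_{\rm om}(B)\le n$. Suppose that $\mu(B-D)\le0$, with $\mu$ absolute and $D\in\mathbb D^n_{\ge0}$. In each of the four groups, select the $l:=\lceil k/2\rceil$ indices with the smallest $d_i$. Every selected index satisfies
$$
d_i\le\frac{\operatorname{tr}(D)}{k-l+1}\le\frac{2\operatorname{tr}(D)}k .
$$
Lemma 4 and (15) now give
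$$
0\ge\frac{k/2}{16H_k^2+9}-\frac{2\operatorname{tr}(D)}k,
$$
and the bound follows. ∎

### C. The exact order for the maximum subset-sum norm

The measure $\mu_*$ has the advantage of the closed-form expression (5). We now determine how much of the possible saving it captures.

**Theorem 2.** Let $n\ge3$.

1) Every $B\in\mathbb R^{n\times n}$ with zero diagonal satisfies
$$
\gamma_{\rm abs}(B)\le\gamma_2(B)\le9n^{1/3}\,\gamma_*(B).
$$

2) There is a matrix $B\in\{0,-1\}^{n\times n}$ with zero diagonal such that $\mu_*(B)\le2$ and $\gamma_{\rm abs}(B)\ge n^{1/3}/8$.

*Proof.*

1) The threshold $\gamma_2$ is positively homogeneous and invariant under diagonal similarity. It therefore suffices to prove that $\mu_*(B)\le1$ implies $\gamma_2(B)\le9n^{1/3}$.

We first show that $B$ is close to a matrix of rank at most one. By (5), for all $j\ne l$,
$$
\sum_ib_{ij}^+\le1\qquad\text{and}\qquad\sum_{i\ne j,l}(b_{ij}-b_{il})^+\le1+b_{jl}.
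$$
Hence all the entries of $B$ lie in $[-1,1]$, and
$$
\sum_i\operatorname{abs}(b_{ij}-b_{il})\le(1+b_{jl})+(1+b_{lj})+\operatorname{abs}(b_{jl})+\operatorname{abs}(b_{lj})\le6 .
$$
Define $w\in[0,1]^n$ by $w_i:=(-b_{i1})^+$, and write $B=F-w1_n^\top$. Then $f_{ij}=b_{ij}-b_{i1}+b_{i1}^+$, so every column of $G:=\operatorname{abs}(F)$ has sum at most $7$.

We choose the scaling by a Neumann series, as in classical change-of-density arguments (cf. [12]). For $\rho>7$ and $\eta>0$, let
$$
p:=\sum_{j=0}^\infty(G/\rho)^j(w+\eta1_n),\qquad P:=\operatorname{diag}(p).
$$
Then $p$ is positive, $p\ge w$, and $Gp\le\rho p$. Also, $1_n^\top p\le\rho(1_n^\top w+n\eta)/(\rho-7)$, so
$$
\sum_i(p_i-w_i)\le\frac{7n+\rho n\eta}{\rho-7}. \tag{16}
$$

Fix $y$ with $|y|_2=1$. The Cauchy–Schwarz inequality gives
$$
y^\top P^{-1/2}FP^{1/2}y\le\Big(\sum_{i,j}g_{ij}\frac{p_j}{p_i}y_i^2\Big)^{1/2}\Big(\sum_{i,j}g_{ij}y_j^2\Big)^{1/2}\le\sqrt{7\rho}.
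$$
For the remaining term, let $a:=P^{-1/2}w$ and $b:=P^{1/2}1_n$. Then
$$
-(a^\top y)(b^\top y)\le\frac14|a-b|_2^2=\frac14\sum_i\frac{(p_i-w_i)^2}{p_i}\le\frac14\sum_i(p_i-w_i).
$$
Adding the two estimates bounds $\mu_2(P^{-1/2}BP^{1/2})$. Using (16) and letting $\eta\to0$ yields
$$
\gamma_2(B)\le\sqrt{7\rho}+\frac{7n}{4(\rho-7)}.
$$
For $\rho=7(1+n^{2/3}/4)$, the right-hand side equals $7\sqrt{1+n^{2/3}/4}+n^{1/3}$, which is at most $9n^{1/3}$.

2) Split $\{2,\dots,n\}$ into nonempty sets $S$ and $T$ with sizes $n_S,n_T\ge(n-2)/2$. Let
$$
B:=I_n-1_n1_n^\top+e^11_S^\top .
$$
This is all-to-all inhibition, with the links from $S$ to the first agent removed. Eq. (5) gives $\mu_*(-1_n1_n^\top)=0$, and (4) gives $\|e^11_S^\top\|_*\le1$. Thus $\mu_*(B)\le2$.

Let $M:=n^{1/3}$, and define
$$
v^1:=(2,2),\qquad v^i:=\frac{(-1/2,\ M-2)}{n_S}\ \ (i\in S),\qquad v^i:=\frac{(-1/2,\ -M)}{n_T}\ \ (i\in T).
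$$
For the first agent, $\sum_jb_{1j}v^j=(1/2,M)$. Its inner product with $v^1$ is $1+2M\ge\frac M4|v^1|_2^2$.

The vectors sum to $(1,0)$, so $\sum_jb_{ij}v^j=v^i-(1,0)$ for $i\ne1$. For $i\in S$, we have $|v^i|_2^2\le(M^2+1/4)/n_S^2$, and hence
$$
\frac{(v^i)^\top\sum_jb_{ij}v^j}{|v^i|_2^2}\ge1+\frac{2n_S}{4M^2+1}\ge1+\frac{M^3-2}{4M^2+1}=\frac M4+1-\frac{M+8}{16M^2+4}\ge\frac M4 .
$$
The same computation holds for $i\in T$. So (12) holds with $\lambda=M/4$, and Lemma 4 with $D=0$ completes the proof. ∎

**Remark 3.** Applying part 1) to the matrix in (14) shows that its threshold $\gamma_*(B)$ is at least of order $n^{2/3}/\ln^2n$, whereas $\gamma_{\rm om}(B)=1$. On these networks, the norm built from (10) therefore improves by a polynomial factor on every diagonal scaling of the maximum subset-sum norm as well.

### D. Comparison with additive D-stability

It is noted in [8] that an additively $D$-stable matrix with a zero diagonal entry cannot be certified by an admissible measure. Lemma 1 gives a stronger separation: in the first part of Theorem 1, $\gamma_{\rm om}$ cannot be replaced by the threshold for additive $D$-stability, whatever the constant.

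**Proposition 1.** Let
$$
B:=\begin{bmatrix}0&1&0&0\\-1&0&1&0\\0&0&0&1\\1&0&-1&0\end{bmatrix}.
$$
Then $B-\gamma I_4$ is additively $D$-stable for every $\gamma>0$, but $\gamma_{\rm om}(B)\ge1/(\pi\sqrt2)$.

*Proof.* Fix $\gamma>0$ and $D\in\mathbb D^4_{\ge0}$. Suppose that $B-\gamma I_4-D$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta\ge0$. With $z_j:=\zeta+\gamma+d_j$, the characteristic equation is
$$
(z_1z_2+1)(z_3z_4+1)=1 .
$$
If $\zeta$ is real then both factors exceed one. Otherwise, the imaginary parts of both factors have the sign of $\operatorname{Im}\zeta$, so their product is not a positive real number. In both cases we get a contradiction.

Now let $\mu$ be orthant-monotonic, and let $w_i:=|e^i|$. Apply Lemma 1 to $B-\mu(B)I_4$, after the scaling used in (13). It shows that each of
$$
\frac{w_1}{w_2}-\frac{w_2}{w_1},\qquad\frac{w_2}{w_3},\qquad\frac{w_3}{w_4}-\frac{w_4}{w_3},\qquad\frac{w_4}{w_1}
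$$
is at most $\pi\mu(B)$. If $\pi\mu(B)<1/\sqrt2$ then $w_1/w_2$ and $w_3/w_4$ are smaller than $\sqrt2$, while $w_2/w_3$ and $w_4/w_1$ are smaller than $1/\sqrt2$. This is impossible, since the product of these four ratios is one. ∎

## IV. Conclusion

For real coupling matrices with zero diagonal, passing from absolute to orthant-monotonic norms can reduce the damping needed to certify contraction by a factor of order $n/\ln^2n$, and never by more than $\pi(n-1)/2$. This holds both for uniform damping and for the total damping. For uniform damping and diagonal scalings of the maximum subset-sum norm, the largest factor has order $n^{1/3}$.

We have not closed the gap of order $\ln^2n$ in Theorem 1. The logarithm enters only through the harmonic sum in Lemma 2, and we do not know whether another network gives a linear saving.

A second problem concerns computation. The path norm is defined through an optimal control problem, and we only used bounds on it. It would be useful to find a family of orthant-monotonic norms that has a closed-form measure and achieves a saving of order larger than $n^{1/3}$.

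## References

[1] G. P. Barker, A. Berman, and R. J. Plemmons, "Positive diagonal solutions to the Lyapunov equations," *Linear and Multilinear Algebra*, vol. 5, pp. 249–256, 1978.

[2] F. L. Bauer, J. Stoer, and C. Witzgall, "Absolute and monotonic norms," *Numer. Math.*, vol. 3, pp. 257–264, 1961.

[3] F. Bullo, *Contraction Theory for Dynamical Systems*. Kindle Direct Publishing, 2022.

[4] M. Charikar and A. Wirth, "Maximizing quadratic programs: extending Grothendieck's inequality," in *Proc. 45th IEEE Symp. on Foundations of Computer Science*, 2004, pp. 54–60.

[5] S. Friedland, "Infimum of a matrix norm of A induced by an absolute vector norm," arXiv:2104.00072, 2021.

[6] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Systems Control Lett.*, vol. 13, pp. 59–64, 1989.

[7] R. Ofir, F. Bullo, and M. Margaliot, "Minimum effort decentralized control design for contracting network systems," *IEEE Control Systems Letters*, vol. 6, pp. 2731–2736, 2022.

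[8] R. Ofir and M. Margaliot, "Orthant-monotonic norms and additive D-stability," arXiv:2605.24567, 2026. Revised under the title "Orthant-monotonic norms and admissible matrix measures."

[9] R. Ofir and M. Margaliot, "Contraction with respect to the maximum subset-sum norm: theory and applications," arXiv:2612.34480, 2026.

[10] T. Ström, "On logarithmic norms," *SIAM J. Numerical Analysis*, vol. 12, no. 5, pp. 741–753, 1975.

[11] L. Wang and M. Y. Li, "Diffusion-driven instability in reaction–diffusion systems," *J. Math. Anal. Appl.*, vol. 254, no. 1, pp. 138–153, 2001.

[12] L. Weis, "Integral operators and changes of density," *Indiana Univ. Math. J.*, vol. 31, pp. 83–96, 1982.
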